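# Time-Reversal of Heat Dissipation with Kernel Noise through Boundary Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based generative models in Hilbert spaces rely on a time-reversal formula in which the forward and reverse equations have the same noise covariance. The Hilbert Diffusion Model of Lim et al. applies it in two ways: with noise drawn from a Gaussian-process kernel, and with heat dissipation under a Neumann boundary condition. We ask what the time reversal is when the two are combined. For sufficiently regular stationary kernels and all square-integrable data, the score operator does not exist and the reversed process is not a semimartingale. We then find what replaces the formula. For Matérn noise on smooth domains and squared-exponential noise on boxes, a backward step has the covariance $\widehat\Lambda$ of the forward noise *conditioned to satisfy the boundary condition*. For Matérn noise with covariance $\Lambda$ and Sobolev order $s>3/2$, the covariance per unit time at step size $h$ is
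$$\widehat\Lambda+\frac{\Lambda-\widehat\Lambda+o(1)}{(s-3/2)\log(1/h)}$$
in trace norm, in every dimension. For squared-exponential noise on planar domains with a nowhere analytic boundary arc, $\widehat\Lambda=0$, although the reversed process remains random.

## 1 Introduction

Lim et al. [1] formulate score-based generative models through stochastic evolution equations in Hilbert spaces. They develop two instances. HDM-SDE has a scalar drift and noise generated by a squared-exponential kernel. HDM-SPDE, following [2], has the Neumann heat operator as its drift and noise that is diagonal in the cosine basis. In both, the drift commutes with the noise covariance.

The framework invites combining the drift of the second model with the noise of the first:
$$du_t=(\Delta-\sigma)u_t\,dt+dW_t,\qquad \partial_nu_t=0\ \text{ on }\partial\mathcal O,\qquad \operatorname{Cov}(W_1)=\Lambda. \tag{1}$$
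This equation is linear, with additive, nondegenerate, trace-class noise. If it had a score operator, [1, Theorem 2.1] would give a reverse equation with the same covariance $\Lambda$. However, a stationary random field does not satisfy the Neumann condition. *What is the time reversal of (1), and how much noise does it contain?*

The mismatch creates a boundary layer, which records the recent history of $\partial_nW$. A single sample $u_t$ therefore reveals part of the noise that has just been added, and a backward step should not draw that part again.

**Contributions** Our results hold for every data distribution with a finite second moment.

- We identify the covariance of a backward step as that of the noise conditioned on the boundary condition (Theorem 2.1). It is explicit for the kernel and the rectangular domains of [1], and it can vanish on other domains.
- For Matérn noise, we find the exact rate of convergence and its constant (Theorem 2.2). Both come from a sharp threshold on which part of the noise history one sample determines.
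- We characterize the test functions for which the usual time-reversal formula survives (Theorem 2.3). For all others, the reversed process is not a semimartingale on any time interval.

## 2 Time-Reversal of Heat Dissipation with Kernel Noise

We first fix the setting, then state the three theorems, and then apply the first of them.

### 2.1 Preliminaries: Kernel Noise on Bounded Domains

**Domain and Evolution Operator** Let $\mathcal O\subset\mathbb R^d$ be a bounded Lipschitz domain. We assume that its boundary is $C^\infty$ on a relatively open subset $\Sigma$ of full surface measure, as for smooth domains and boxes. Let $\mathcal H=L^2(\mathcal O)$, and let $A=\sigma-\Delta$ with the Neumann condition, where $\sigma>0$.

Let $u_t$ be the mild solution of (1) and $\mu_t$ its law. The data $u_0$ are independent of $W$, and $\mathbb E\|u_0\|^2<\infty$.

**Cameron-Martin Space** Let $\mathcal K=\Lambda^{1/2}\mathcal H$ with its usual norm, and let $\iota:\mathcal K\to\mathcal H$ be the inclusion, so that $\Lambda=\iota\iota^*$. Our standing assumption is
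$$\mathcal K\subset H^s(\mathcal O),\qquad s>\max\{3/2,\ d/2\}. \tag{2}$$

We call the noise *stationary* if $\Lambda$ has a kernel $K(x-y)$ whose spectral density satisfies $0<\mathsf k(\omega)\le C(1+|\omega|)^{-2s}$. Then $\mathcal K$ consists of the restrictions to $\mathcal O$ of functions with $\int|\mathcal Fg|^2/\mathsf k<\infty$, and it is dense in $H^s$.

The noise is of *Matérn type* if also $\mathsf k(\omega)\ge c(1+|\omega|)^{-2s}$. Then $\mathcal K=H^s$ with equivalent norms. The Matérn kernel of smoothness $\nu$ has $s=\nu+d/2$.

**Conditioned Noise** For $\eta\in C_c^\infty(\Sigma)$, define $k_\eta\in\mathcal K$ by
$$\langle k_\eta,g\rangle_{\mathcal K}=\gamma_\eta(g):=\int_\Sigma\eta\,\partial_ng\,dS,$$
where $n$ is the outward normal. Set
$$V=\{g\in\mathcal K:\partial_ng=0\text{ on }\Sigma\},\qquad D=\{g\in\mathcal K\cap\operatorname{Dom}A:Ag\in\mathcal K\}.$$
The $k_\eta$ are dense in $V^\perp$. With $P_V$ the orthogonal projection in $\mathcal K$, put
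$$\widehat\Lambda=\iota P_V\iota^*.$$
This is the covariance of the Gaussian field $W_1$ conditioned on $\partial_nW_1=0$.

### 2.2 Backward Covariance and Time-Reversal Formula

Fix $t>0$. The *backward covariance* at step size $h$ is
$$C_h=\frac1h\operatorname{Cov}\big(u_{t-h}-\mathbb E[u_{t-h}\mid u_t]\big).$$
It measures the fresh randomness that an exact backward sampler must supply. Its trace is the least mean-square error of a one-step denoiser, divided by $h$. The usual time-reversal formula corresponds to $C_h\to\Lambda$.

**Theorem 2.1** (Reverse Noise). *For every $\phi\in\mathcal H$,*
$$\limsup_{h\to0}\langle C_h\phi,\phi\rangle\le\langle\widehat\Lambda\phi,\phi\rangle.$$
*Suppose that the closure of $D$ in $\mathcal K$ contains $V$. Then $C_h\to\widehat\Lambda$ in trace norm, and*
$$u_{t-h}=\mathbb E[u_{t-h}\mid u_t]+\sqrt h\,\big(\xi_h+o(1)\big)\quad\text{in }L^2(\mathbb P;\mathcal H), \tag{3}$$
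*where $\xi_h$ is a centered Gaussian vector, independent of $u_t$, whose covariance tends to $\widehat\Lambda$ in trace norm.*

*The density hypothesis holds for Matérn-type noise on smooth domains and for squared-exponential noise on boxes.*

Reversal does not change the quadratic variation, which is still $\Lambda$. The missing part moves into the conditional mean: the displacement $\mathbb E[u_{t-h}\mid u_t]-u_t$ has covariance $h(\Lambda-\widehat\Lambda)+o(h)$. It is thus of order $\sqrt h$, whereas a drift would be of order $h$.

**Theorem 2.2** (Sharp Rate). *Let $\partial\mathcal O$ be smooth and the noise be of Matérn type. Then, in trace norm,*
$$C_h=\widehat\Lambda+\frac{\Lambda-\widehat\Lambda}{(s-3/2)\log(1/h)}+o\Big(\frac1{\log(1/h)}\Big). \tag{4}$$

The constant $1/(s-3/2)$ depends only on the Sobolev order. The value $3/2$ is a true threshold: for Matérn-type noise on a smooth domain with $d/2<s<3/2$, one has $C_h\to\Lambda$ (Appendix C.1).

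We say that $\mu_t$ has a *logarithmic derivative* $\rho_t\in L^1(\mu_t)$ along $g$ if
$$\mathbb E[\partial_gF(u_t)]=-\mathbb E[F(u_t)\rho_t(u_t)] \tag{5}$$
for all $C_b^\infty$ cylinder functions $F$. The score operator of [1] requires these derivatives along all of $\mathcal K$. Write $\widehat u_\tau=u_{T-\tau}$.

**Theorem 2.3** (Where the Score Formula Survives). *Let the noise be stationary and let $\phi\in\operatorname{Dom}A$. The following are equivalent.*

(i) *$\partial_n\Lambda\phi=0$ on $\Sigma$.*

(ii) *For some $t>0$, $\mu_t$ has a logarithmic derivative along $\Lambda\phi$.*

(iii) *On some nondegenerate subinterval of $[0,T]$, $\langle\widehat u_\tau,\phi\rangle$ is a semimartingale in the filtration of $\widehat u$.*

*When they hold, $\rho_t$ exists for all $t>0$, and*
$$\langle\widehat u_\tau,\phi\rangle-\int_0^\tau\big[\langle\widehat u_r,A\phi\rangle+\rho_{T-r}(\widehat u_r)\big]dr \tag{6}$$
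*is a martingale on $[0,T]$. Condition (i) defines a proper closed subspace of $\mathcal H$. In particular, $\widehat\Lambda\ne\Lambda$, and the score operator exists at no positive time.*

The proofs are in Appendix C. They rest on the estimator and the two independence estimates of Section 3.

### 2.3 Applications of Theorem 2.1

#### 2.3.1 Squared-Exponential Noise on Boxes

Take the kernel of [1], $K(x,y)=e^{-|x-y|^2/\ell^2}$. On an interval $(0,l)$, the kernel of $\widehat\Lambda$ is
$$K(x,y)-v(x)^\top M^{-1}v(y),$$
where
$$v(x)=\big(\partial_yK(x,a)\big)_{a\in\{0,l\}},\qquad M=\big(\partial_x\partial_yK(a,b)\big)_{a,b\in\{0,l\}}.$$
On a box, it is the product of these kernels over the coordinates. Numerical evaluation with $\ell=1$ shows that $\operatorname{Tr}\widehat\Lambda$ is about 62% of $\operatorname{Tr}\Lambda$ on the unit interval, and about 39% on the unit square.

#### 2.3.2 Domains with Zero Reverse Covariance

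**Corollary 2.4.** *Let $d=2$, let the kernel be squared-exponential, and suppose that $\Sigma$ contains an arc with no real-analytic subarc. Then*
$$\mathbb E\big\|u_{t-h}-\mathbb E[u_{t-h}\mid u_t]\big\|^2=o(h).$$
*Nevertheless, for every $0<h<t$, the conditional law of $u_{t-h}$ given $u_t$ is almost surely equivalent to $\mu_{t-h}$.*

Thus an arbitrarily small smooth perturbation of one side of a rectangle can make the whole limiting covariance vanish.

#### 2.3.3 Scheduled and Smoothed Noise

The parabolic equation in [1] has a schedule $b$ and a smoothing index $k$. With kernel noise, continuous $b>0$ and $k\ge0$, it reads
$$dv_t=-b(t)Av_t\,dt+\sqrt{2b(t)}\,A^{-k/2}dW_t.$$
After the time change $\int_0^tb$, the process $2^{-1/2}A^{k/2}v$ solves (1) from any positive time on. Under the density hypothesis, the backward covariance of $v$ therefore tends to
$$2b(t)\,A^{-k/2}\widehat\Lambda A^{-k/2}.$$
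For $k\ge2$ the smoothed noise satisfies the Neumann condition, but the loss persists. This also shows that the density hypothesis cannot be dropped for general $\Lambda$.

## 3 Reading the Noise from One Sample

### 3.1 Directions That Stay Hidden

For $f\in L^2(0,t;\mathcal K)$, define
$$I_t(f)=\int_0^t\langle f(t-\tau),dW_\tau\rangle_{\mathcal K},\qquad \Phi_tf=\int_0^te^{-rA}f(r)\,dr.$$
The variable $r$ is the age of the noise. Functions on $(0,\infty)$ are restricted to $(0,t)$ when they appear in $I_t$ or $\Phi_t$. The Wiener integral $I_t$ is an isometry, and
$$\langle u_t,\psi\rangle=\langle u_0,e^{-tA}\psi\rangle+I_t(\Phi_t^*\psi),\qquad(\Phi_t^*\psi)(r)=\Lambda e^{-rA}\psi. \tag{7}$$

Write $\Pi=\mathbb E[\,\cdot\mid u_t]$. If $\Phi_tf=0$, then $I_t(f)$ is independent of $(u_0,u_t)$ by (7). Hence
$$\|\Pi I_t(f)\|_2\le\|\tilde f\|_{L^2(0,t;\mathcal K)}\qquad\text{whenever }\Phi_t\tilde f=\Phi_tf. \tag{8}$$

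Put $f^{(h)}(r)=h^{-1/2}f(r/h)$ and $\mathbf 1=1_{(0,1)}$. The normalized last increment of the noise in direction $g$ is
$$Z_h(g)=I_t(\mathbf 1^{(h)}g),\qquad Z_h(\Lambda\phi)=h^{-1/2}\langle W_t-W_{t-h},\phi\rangle.$$

**Lemma 3.1.** *For $g\in D$, $\ \|\Pi Z_h(g)\|_2\le C\sqrt h\,(\|g\|_{\mathcal K}+\|Ag\|_{\mathcal K})$.*

*Proof.* Let $\chi$ interpolate linearly between $\chi(0)=0$, $\chi(h)=\sqrt h$ and $\chi(t)=0$. Then
$$\Phi_t(\chi'g-\chi Ag)=\int_0^t\frac d{dr}\big(\chi(r)e^{-rA}g\big)dr=0.$$
Apply (8) with $\tilde f=(\mathbf 1^{(h)}-\chi')g+\chi Ag$. $\square$

### 3.2 A Sharp Threshold at the Boundary

**Filtering in Logarithmic Time** We split $\mathbf 1$ into frequencies below and above $X\ge2$ in the variable $\log r$. Define the entire function
$$m(p)=\frac{\int_{-X}^Xe^{(p-iy)^2}dy}{\int_{-X}^Xe^{-y^2}dy},$$
and set
$$w(\lambda)=\frac1{2\pi i}\int_{\operatorname{Re}p=1/2}\frac{m(p)\lambda^{p-1}}{\Gamma(p+1)}dp,\qquad\beta=\mathcal Lw,\qquad q=\mathbf 1-\beta, \tag{9}$$
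where $\mathcal L$ is the Laplace transform. Then $\beta$ is the low-frequency part and $q$ is the high-frequency part. Lemma B.1 gives
$$\|q\|_{L^2}^2=\frac1{\pi X}+O(X^{-2}),\qquad\langle q,\mathbf 1\rangle_{L^2}=\frac1{\pi X}+O(X^{-2}). \tag{10}$$
For a fixed $\vartheta>0$, we take
$$L=\log(1/h),\qquad X=\vartheta L,\qquad\vartheta_*=\frac{s-3/2}{\pi}.$$

**The Estimator** Let $\delta_\eta\in(H^1)^*$ be the surface measure $\eta\,dS$, and define
$$\psi_h=\pi h^{1/2}A^{3/2}w(hA)\,\delta_\eta\in\mathcal H. \tag{11}$$
This test function does not depend on the data distribution.

**Proposition 3.2** (Below the Threshold). *Let $\vartheta<\vartheta_*$ and $\eta\in C_c^\infty(\Sigma)$. There is $c>0$, independent of $\eta$, such that*
$$\big\|\langle u_t,\psi_h\rangle-I_t(\beta^{(h)}k_\eta)\big\|_2\le C_\eta h^c,$$
*locally uniformly in $t>0$. Moreover, $h^{1/2}\langle g,\psi_h\rangle\to\gamma_\eta(g)$ for every $g\in\mathcal K$. If $\partial\mathcal O$ is smooth, then $C_\eta\le C\|\eta\|_{C^N}$ for some $N$.*

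**Proposition 3.3** (Above the Threshold). *Let $\vartheta>\vartheta_*$, let $\partial\mathcal O$ be smooth, and let $\mathcal K=H^s$. There is $c>0$ such that*
$$\|\Pi I_t(q^{(h)}g)\|_2\le Ch^c\|g\|_{\mathcal K}\qquad\text{for all }g\in\mathcal K.$$

See Appendix B for the proofs. Up to polynomially small errors, one sample determines the frequencies of the boundary increment below $\vartheta_*L$ and cannot predict those above. By (10), the latter carry a fraction $1/(\pi\vartheta_*L)$ of its variance. This is the coefficient in (4).

## 4 Related Works

Time reversal of diffusions is established in [3] in finite dimensions, in [4, 5] in infinite dimensions, and in [6] under an entropy condition. For generative models with scalar drift, [7] expresses the reverse drift as a conditional expectation. These results retain the forward diffusion coefficient.

The closest works treat general noise covariances. For linear SPDEs with trace-class noise, [8] computes logarithmic derivatives along the Cameron-Martin space of the transition law. Theorem 2.3 decides which of the directions needed for reversal belong to that space. Among recent studies of stationary reversal, [9] uses a reversible Ornstein-Uhlenbeck reference process. The work [10] assumes logarithmic derivatives along all covariance directions (its Assumption 3). The work [11] allows a nonreversible reference process whose forward and reversed drifts differ by a bounded operator (its Hypothesis IV). Equation (1) with stationary noise lies outside these hypotheses. We know of no earlier identification of its backward covariance, or of the rate (4).

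Reversal can destroy the semimartingale property [12], and the reversal of a hyperbolic SPDE need not solve an equation of the same type [13]. Here the equation is parabolic and the obstruction comes from its boundary condition.

Several of our tools are classical. The correspondence between Gaussian laws and reachable spaces, which underlies (8), is in [14] and is used for boundary noise in [15]. The Mellin analysis of Laplace inversion and its logarithmic resolution limit go back to [16]. Lemma B.2 is a boundary-layer expansion in the manner of [17]. The passage from integration by parts to the martingale (6) follows [5, 18].

## 5 Limitation and Conclusion

When heat dissipation is combined with kernel noise, the boundary condition changes the covariance of the reverse step. We have computed that covariance and, for Matérn noise, its exact first correction.

Our results concern the continuum equation. They do not contradict the commuting or finite-dimensional models tested in [1], or its theorem, which presupposes a score operator. Without the density hypothesis, Theorem 2.1 gives only an upper bound. We have not determined the sharp rate for squared-exponential noise or at corners, and we do not analyze a learned multi-step sampler.

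## A Notation and Standard Facts

Unmarked norms and inner products are those of $\mathcal H$, and $\|\cdot\|_2$ is the $L^2(\mathbb P)$ norm. The step $h$ is small. Constants $c,C>0$ may change from line to line, but never depend on $h$ or $X$.

- **(F1)** On a bounded Lipschitz domain, $\operatorname{Dom}A^{a/2}=H^a$ for $0\le a\le1$. The inclusion $H^a\subset H^b$ is Hilbert-Schmidt if $a-b>d/2$. Extension by zero maps $H^1(\mathcal O)$ into $H^a(\mathbb R^d)$ for $a<1/2$.
- **(F2)** [19, 20] On a smooth domain, $\operatorname{Dom}A^{a/2}\subset H^a$ for $a\ge0$, with equality for $a<3/2$. For $a>3/2$, the trace $\gamma=\partial_n:H^a\to H^{a-3/2}(\partial\mathcal O)$ is bounded and has the bounded right inverse $\mathsf N\eta=A^{-1}\delta_\eta$.
- **(F3)** [21] An operator that is bounded between two complex interpolation scales, and invertible at an interior parameter, is invertible at all nearby parameters.
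- **(F4)** [22] Let $0<a<1$. Suppose that, for every $\mu\ge1$, the inequality $\|\phi\|\le Ce^{C\mu^a}\|\Lambda^{1/2}\phi\|$ holds on the spectral subspace $\{A\le\mu\}$. Then $e^{-hA}\mathcal H\subset\operatorname{Ran}\Phi_h$ for every $h>0$.

## B Reading the Noise from One Sample

### B.1 The Filter

**Lemma B.1.** *The functions in (9) are real on $(0,\infty)$ and satisfy (10). They also have the following properties.*

(a) *For $a\in\mathbb R$ and $0<\theta<\pi/2$, $w$ is holomorphic on the sector $|\arg\lambda|\le\theta$, where*
$$|w(\lambda)|\le CX^Ce^{(\pi/2+\theta)X}|\lambda|^a.$$

(b) *For each integer $j\ge0$, the function $\beta_j=\mathcal L(\lambda^{-j}w)$ satisfies $\|\beta_j\|_{L^2}+|\beta_j(0)|\le C$. Also $\beta(0)=1$ and $\|r\beta(r)\|_{L^2}\le C$.*

(c) *For $b>0$ with $b\ne1$, and $\lambda>0$, $\ |\mathcal Lq(\lambda)|\le CX^Ce^{-\pi X/2}\lambda^{-b}$.*

*The constants may depend on $a,\theta,j,b$.*

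*Proof.* We have $m(0)=1$ and $m(\bar p)=\overline{m(p)}$. The second identity shows that the functions are real. Since $\int_{\mathbb R}e^{(p-iy)^2}dy=\sqrt\pi$, Gaussian tail bounds give, on each vertical strip,
$$|m(p)|\le Ce^{-(|\xi|-X)_+^2},\qquad|1-m(p)|\le Ce^{-(X-|\xi|)_+^2},\qquad\xi=\operatorname{Im}p. \tag{12}$$

The integrand in (9) is entire, so we may move the line to $\operatorname{Re}p=a+1$. Stirling's formula bounds $1/|\Gamma(p+1)|$ by $C(1+|\xi|)^Ce^{\pi|\xi|/2}$. Together with (12), this proves (a).

Use the line $\operatorname{Re}p=j+1/2$, integrate in $\lambda$, and shift $p$ by $j$. This gives
$$\beta_j(r)=\frac1{2\pi i}\int_{\operatorname{Re}p=1/2}\frac{m(p+j)}{p(p+1)\cdots(p+j)}\,r^{-p}dp.$$
The Mellin-Plancherel theorem bounds $\|\beta_j\|_{L^2}$. For $j=0$, moving the line to $\operatorname{Re}p=3/2$ bounds $\|r\beta\|_{L^2}$. Mellin inversion in (9) gives $\beta_j(0)=m(j)/j!$. This proves (b).

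The Mellin transforms of $\mathbf 1$ and $q$ are $1/p$ and $(1-m(p))/p$. By (12),
$$\big|1-m(\tfrac12+i\xi)-1_{\{|\xi|>X\}}\big|\le Ce^{-(|\xi|-X)^2}.$$
Both quantities in (10) therefore equal
$$\frac1{2\pi}\int_{|\xi|>X}\frac{d\xi}{1/4+\xi^2}+O(X^{-2}),$$
which proves (10).

Finally, Parseval's identity gives
$$\mathcal Lq(\lambda)=\frac1{2\pi i}\int_{\operatorname{Re}p=1/2}\Gamma(1-p)\,\frac{1-m(p)}p\,\lambda^{p-1}dp.$$
There is no pole at $0$, because $m(0)=1$. Move the line to $\operatorname{Re}p=1-b$. By Stirling's formula and (12), the result is at most
$$C\lambda^{-b}\int(1+|\xi|)^Ce^{-\pi|\xi|/2-(X-|\xi|)_+^2}d\xi\le CX^Ce^{-\pi X/2}\lambda^{-b}.\qquad\square$$

### B.2 The Boundary Layer

In this subsection and the next, the pairing is extended bilinearly to complex functions.

**Lemma B.2.** *Let $0<2\alpha<s-3/2$ with $2\alpha\notin\mathbb Z$. Let $0<\theta<\pi/2$ and $\eta\in C_c^\infty(\Sigma)$. There are functionals $c_j$ on $H^s$, of norm at most $C_\eta$, with $c_1=-\gamma_\eta$, such that*
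$$\Big|\langle g,(A+z)^{-1}\delta_\eta\rangle-\sum_{0\le j<1+2\alpha}c_j(g)z^{-1-j/2}\Big|\le C_\eta|z|^{-3/2-\alpha}\|g\|_{H^s} \tag{13}$$
*for $z\ne0$ with $|\arg z|\le\pi-\theta$. On a smooth domain, $C_\eta\le C\|\eta\|_{C^N}$ for some $N$.*

*Proof.* For $|z|\le1$, each term on the left satisfies the bound separately. Let $|z|\ge1$ and $\kappa=\sqrt z$, so that $\operatorname{Re}\kappa\ge c|\kappa|$.

Near $\operatorname{supp}\eta$, use coordinates $(y,x)$, where $y\in\Sigma$ and $x\ge0$ is the inward normal distance. The volume element is $J\,dS\,dx$ with $J(y,0)=1$, and
$$\Delta=\partial_x^2+(\partial_x\log J)\partial_x+\Delta^{\mathrm{tan}}_x,$$
where $\Delta^{\mathrm{tan}}_x$ differentiates only in $y$. Fix an integer $n_0>1+2\alpha$ and a cutoff $\chi(x)$ supported in the collar and equal to $1$ near $0$. We seek an approximate solution
$$v=\chi(x)\sum_{j=0}^{n_0}\kappa^{-1-j}v_j(y,\kappa x),\qquad v_0(y,\zeta)=\eta(y)e^{-\zeta}.$$

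Expand the coefficients of $\Delta$ in $x=\zeta/\kappa$ and collect powers of $\kappa$ in $(\sigma-\Delta+z)v$. For $j\ge1$, this leads to
$$(1-\partial_\zeta^2)v_j=Q_je^{-\zeta},\qquad\partial_\zeta v_j(y,0)=0,$$
where $Q_j$ is a polynomial in $\zeta$ determined by $v_0,\dots,v_{j-1}$. With $v_j=P_je^{-\zeta}$, the equation becomes $2P_j'-P_j''=Q_j$. It has a polynomial solution, and the boundary condition fixes the free constant. The coefficients of $P_j$ are tangential differential operators applied to $\eta$.

By construction, $\partial_nv=\eta$ and $\|(\sigma-\Delta+z)v\|\le C_\eta|\kappa|^{-n_0}$. Green's formula and $\|(A+z)^{-1}\|\le C/|z|$ give
$$\|(A+z)^{-1}\delta_\eta-v\|\le C_\eta|\kappa|^{-n_0-2}.$$

The pairing $\langle g,v\rangle$ is a finite sum of terms
$$\kappa^{-1-j}\int_0^\infty(\kappa x)^le^{-\kappa x}G(x)\,dx,\qquad G(x)=\chi(x)\int_\Sigma P_{j,l}\,gJ\,dS,$$
where $P_{j,l}$ is a coefficient of $P_j$. The map $g\mapsto G$ is bounded from $H^s(\mathcal O)$ to $H^s(0,\infty)$, by interpolation between integer orders. The latter space embeds in $C^{1+2\alpha}$. Taylor's formula for $G$ at $0$ now gives (13). Only finitely many derivatives of $\eta$ have been used.

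It remains to compute $c_1$. Put $J_1=\partial_xJ(y,0)$. The first corrector satisfies $(1-\partial_\zeta^2)v_1=-J_1\eta e^{-\zeta}$, so $\int_0^\infty v_1\,d\zeta=-J_1\eta$. The coefficient of $\kappa^{-3}$ is therefore
$$\int_\Sigma\eta\,\big[\partial_x(gJ)-J_1g\big]_{x=0}\,dS=-\gamma_\eta(g).\qquad\square$$

### B.3 Proof of Proposition 3.2

Since $\vartheta<\vartheta_*$, we can choose $\alpha,\theta$ in Lemma B.2 with $(\pi/2+\theta)\vartheta<\alpha$. Lemma B.1(a), with $a=\alpha$ and $a=\alpha-2$, gives
$$|w(\lambda)|\le\frac{B|\lambda|^\alpha}{(1+|\lambda|)^2}\quad\text{for }|\arg\lambda|\le\theta,\qquad\text{where }Bh^\alpha\le Ch^c. \tag{14}$$

For $r\ge0$, let $F(\lambda)=\pi h^{1/2}\lambda^{3/2}w(h\lambda)e^{-r\lambda}$. Let $\mathcal C$ be the positively oriented boundary of the sector $|\arg\lambda|<\theta$. Cauchy's formula gives
$$\langle g,e^{-rA}\psi_h\rangle=-\frac1{2\pi i}\int_{\mathcal C}F(\lambda)\,\langle g,(A-\lambda)^{-1}\delta_\eta\rangle\,d\lambda.$$
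Insert (13) with $z=-\lambda$. For each power, collapse the contour onto the positive axis:
$$-\frac1{2\pi i}\int_{\mathcal C}F(\lambda)(-\lambda)^{-p}d\lambda=\frac{\sin\pi p}\pi\int_0^\infty F(\lambda)\lambda^{-p}d\lambda.$$
The terms with even index vanish, and we obtain
$$\langle g,e^{-rA}\psi_h\rangle=\gamma_\eta(g)\beta^{(h)}(r)+\sum_{1\le j<\alpha}(-1)^{j+1}c_{2j+1}(g)h^j\beta_j^{(h)}(r)+R(r,g). \tag{15}$$
By (13) and (14),
$$|R(r,g)|\le C_\eta\|g\|_{\mathcal K}Bh^{\alpha-1/2}\int_0^\infty\frac{e^{-(r/h)\mu\cos\theta}}{(1+\mu)^2}d\mu\le C_\eta\|g\|_{\mathcal K}\frac{h^{c-1/2}}{1+r/h}.$$

Move the first term of (15) to the left, take the supremum over $\|g\|_{\mathcal K}\le1$, and then take the $L^2$ norm in $r$. Lemma B.1(b) yields
$$\|\Phi_t^*\psi_h-\beta^{(h)}k_\eta\|_{L^2(0,t;\mathcal K)}\le C_\eta h^c.$$
The data term in (7) is small as well, because (14) gives
$$\|e^{-tA}\psi_h\|\le\pi Bh^{\alpha+1/2}\sup_{\lambda>0}\big(\lambda^{2+\alpha}e^{-t\lambda}\big)\|A^{-1/2}\delta_\eta\|\le C_\eta h^c.$$
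This proves the first assertion. For the second, multiply (15) by $h^{1/2}$, set $r=0$, and use Lemma B.1(b). $\square$

Since $\mathbf 1=\beta+q$, the proposition and (10) imply, for $\vartheta<\vartheta_*$,
$$\|(1-\Pi)Z_h(k_\eta)\|_2\le\|Z_h(k_\eta)-\langle u_t,\psi_h\rangle\|_2\le\frac{1+o(1)}{\sqrt{\pi\vartheta L}}\|k_\eta\|_{\mathcal K}+C_\eta h^c. \tag{16}$$

### B.4 Proof of Proposition 3.3

For $x\in\operatorname{Dom}A^{(s+1)/2}$, the function
$$\tilde f(r)=2A(1-e^{-2tA})^{-1}e^{-rA}x$$
satisfies $\Phi_t\tilde f=x$. By (F2) and the spectral theorem, its norm in $L^2(0,t;\mathcal K)$ is at most $C\|A^{(s+1)/2}x\|$. By (8), it suffices to bound this quantity for
$$x=\Phi_t(q^{(h)}g)=h^{1/2}(\mathcal Lq)(hA)g-\int_t^\infty q^{(h)}(r)e^{-rA}g\,dr.$$

Since $q=-\beta$ on $(1,\infty)$, Lemma B.1(b) gives $\|q^{(h)}\|_{L^2(t,\infty)}\le Ch$. By Cauchy-Schwarz, the integral contributes at most $Ch\|g\|$.

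For the first term, take a small $\varepsilon>0$ with $b=s/2-1/4+\varepsilon\ne1$. Lemma B.1(c) and (F2) bound its contribution by
$$CX^Ce^{-\pi X/2}h^{1/2-b}\|A^{3/4-\varepsilon}g\|\le CL^Ch^{\frac\pi2(\vartheta-\vartheta_*)-\varepsilon}\|g\|_{\mathcal K}.$$
The exponent is positive for small $\varepsilon$. $\square$

To turn this into a lower bound, let $Y=I_t(q^{(h)}g)$. Then
$$\langle\mathbf 1,q\rangle_{L^2}\|g\|_{\mathcal K}^2=\mathbb E[Z_h(g)Y]\le\|(1-\Pi)Z_h(g)\|_2\,\|q\|_{L^2}\|g\|_{\mathcal K}+\|g\|_{\mathcal K}\|\Pi Y\|_2.$$
By (10), for $\vartheta>\vartheta_*$ and uniformly in $g\in\mathcal K$,
$$\|(1-\Pi)Z_h(g)\|_2\ge\frac{1-o(1)}{\sqrt{\pi\vartheta L}}\|g\|_{\mathcal K}. \tag{17}$$

## C Time-Reversal of Heat Dissipation with Kernel Noise

### C.1 Proof of Theorem 2.1

**Reduction to the Noise Increment** Define an operator $0\le E_h\le1$ on $\mathcal K$ by
$$\langle E_hg,g\rangle_{\mathcal K}=\|(1-\Pi)Z_h(g)\|_2^2.$$
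Let $(a_j,\varphi_j)$ be the eigensystem of $A$. We have
$$u_t-u_{t-h}-(W_t-W_{t-h})=(e^{-hA}-1)u_{t-h}+\int_{t-h}^t(e^{-(t-\tau)A}-1)\,dW_\tau.$$
Its second moment is at most
$$Ch^2\,\mathbb E\|u_0\|^2+2h\sum_j\langle\Lambda\varphi_j,\varphi_j\rangle\min\{1,ha_j\}=O(h^{1+c}),$$
because $A^{c/2}\iota$ is Hilbert-Schmidt for small $c$, by (F1). Apply $1-\Pi$ and use $\|\operatorname{Cov}Y-\operatorname{Cov}Y'\|_{\mathrm{tr}}\le\|Y-Y'\|_2\|Y+Y'\|_2$. This gives
$$\|C_h-\iota E_h\iota^*\|_{\mathrm{tr}}=O(h^c). \tag{18}$$

**The Limit** By (16) and density, $E_h\to0$ strongly on $V^\perp$. With (18), this proves the upper bound. By Lemma 3.1, $E_h\to1$ strongly on the closure of $D$. Under the density hypothesis, $E_h\to P_V$ strongly. Since $\iota$ is Hilbert-Schmidt, $C_h\to\widehat\Lambda$ in trace norm.

For (3), take
$$\xi_h=h^{-1/2}\big(u_{t-h}-\mathbb E[u_{t-h}\mid u_0,u_t]\big).$$
This is the normalized regression residual for the equation with zero data. It is Gaussian and independent of $(u_0,u_t)$, and its covariance $C_h^0$ tends to $\widehat\Lambda$ by what we just proved. By orthogonality, the $o(1)$ term in (3) has second moment $\operatorname{Tr}C_h-\operatorname{Tr}C_h^0\to0$.

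**Density for Matérn-Type Noise** Let $S_R$ extend a function to $\mathbb R^d$ by a fixed Sobolev extension operator, remove the frequencies above $R$, and restrict to $\mathcal O$. For $g\in V$, put
$$g_R=(1-\mathsf N\gamma)S_Rg. \tag{19}$$
By (F2), $g_R$ is smooth and $\gamma g_R=0$, so $g_R\in D$. Also $g_R\to g$ in $H^s$ as $R\to\infty$.

**Density on Boxes** For the squared-exponential kernel, $\mathcal K$ is the Hilbert tensor product of the one-dimensional spaces $\mathcal K_i$. The Neumann condition on the two faces normal to the $i$-th axis restricts the $i$-th factor to a subspace $V_i$ of codimension two. Hence $V=\bigotimes_iV_i$, which gives the formula in Section 2.3.1.

The kernel sections span a dense subspace of $\mathcal K_i$, and their second derivatives lie in $\mathcal K_i$. A dense subspace meets a closed subspace of finite codimension densely. Tensor products of elements of these intersections lie in $D$ and span a dense subspace of $V$. $\square$

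For the remark after Theorem 2.2, let $\partial\mathcal O$ be smooth and $\mathcal K=H^s$ with $d/2<s<3/2$. Then $\mathcal K=\operatorname{Dom}A^{s/2}$, so $D$ is dense in $\mathcal K$. Lemma 3.1 and (18) do not use $s>3/2$, and they give $C_h\to\Lambda$.

### C.2 Proof of Theorem 2.2

**Regularity of the Two Components** For small $|\varepsilon|$, the bound on the spectral density shows that $\Lambda:(H^{s-\varepsilon})^*\to H^{s+\varepsilon}$ is bounded. Hence so is
$$\mathsf M=\gamma\Lambda\gamma^*:H^{3/2-s+\varepsilon}(\partial\mathcal O)\to H^{s-3/2+\varepsilon}(\partial\mathcal O).$$
Extend the notation $k_\eta=\Lambda\gamma^*\eta\in V^\perp$ to $\eta\in H^{3/2-s}(\partial\mathcal O)$. Since $\gamma$ is onto,
$$\langle\mathsf M\eta,\eta\rangle=\|k_\eta\|_{\mathcal K}^2\asymp\|\eta\|_{H^{3/2-s}}^2.$$
Thus $\mathsf M$ is invertible at $\varepsilon=0$. By (F3), it is invertible for some $0<\varepsilon<s-d/2$, which we now fix.

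Let $\phi\in\mathcal H$ satisfy $\|\phi\|_{(H^{s-\varepsilon})^*}\le1$, and put $\eta=\mathsf M^{-1}\gamma\Lambda\phi$. Then
$$\Lambda\phi=g+k_\eta,\qquad g=P_V\Lambda\phi,\qquad\|g\|_{H^{s+\varepsilon}}+\|\eta\|_{H^{3/2-s+\varepsilon}}\le C.$$
All estimates below are uniform in such $\phi$. Take $R=L^{2/\varepsilon}$.

**The Component in $V$** The approximation (19) satisfies $\|g-g_R\|_{\mathcal K}\le CL^{-2}$ and $\|g_R\|_{H^{s+2}}\le CL^C$. Lemma 3.1 gives
$$\|\Pi Z_h(g)\|_2\le CL^{-2}+C\sqrt h\,L^C=O(L^{-2}). \tag{20}$$

**The Component in $V^\perp$** Truncate the Laplace-Beltrami expansion of $\eta$ at eigenvalue $R^2$ to obtain $\eta_R$. If $d=1$, take $\eta_R=\eta$. Then
$$\|k_\eta-k_{\eta_R}\|_{\mathcal K}\le CL^{-2},\qquad\|\eta_R\|_{C^N}\le CL^C.$$
Apply (16) to $\eta_R$ and (17) to $k_\eta$. Letting $h\to0$ and then $\vartheta\to\vartheta_*$ from each side, we obtain
$$\langle E_hk_\eta,k_\eta\rangle_{\mathcal K}=\frac{\|k_\eta\|_{\mathcal K}^2}{(s-3/2)L}+o(1/L). \tag{21}$$

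**Conclusion** Since $g\perp k_\eta$, (20) gives
$$\langle E_h\Lambda\phi,\Lambda\phi\rangle_{\mathcal K}=\|\Lambda\phi\|_{\mathcal K}^2-\|\Pi Z_h(g+k_\eta)\|_2^2=\|g\|_{\mathcal K}^2+\langle E_hk_\eta,k_\eta\rangle_{\mathcal K}+O(L^{-2}).$$
Here $\|g\|_{\mathcal K}^2=\langle\widehat\Lambda\phi,\phi\rangle$ and $\|k_\eta\|_{\mathcal K}^2=\langle(\Lambda-\widehat\Lambda)\phi,\phi\rangle$.

By (F1), $\|\phi\|^2_{(H^{s-\varepsilon})^*}=\langle\mathsf J\phi,\phi\rangle$ for a trace-class operator $\mathsf J\ge0$. Uniformity in $\phi$ and (21) give
$$-o(1/L)\,\mathsf J\le\iota E_h\iota^*-\widehat\Lambda-\frac{\Lambda-\widehat\Lambda}{(s-3/2)L}\le o(1/L)\,\mathsf J.$$
Summing over an eigenbasis of the middle operator bounds its trace norm by $o(1/L)\operatorname{Tr}\mathsf J$. Now (18) proves (4). $\square$

### C.3 Proof of Theorem 2.3

Put $g=\Lambda\phi$.

**(i) implies (ii) and (iii)** Let $\tilde\phi$ be the zero extension of $\phi$. Since $2-s<1/2$, (F1) gives
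$$\int(1+|\omega|)^4\,\mathsf k\,|\mathcal F\tilde\phi|^2\,d\omega<\infty.$$
Thus $g\in H^2$ and $\Delta g\in\mathcal K$. By (i) and Green's formula, $g\in D$.

For deterministic $f$, Gaussian integration by parts and (7) give
$$\mathbb E[F(u_t)I_t(f)]=\mathbb E[\partial_{\Phi_tf}F(u_t)]. \tag{22}$$
The function $f(r)=g/t+(1-r/t)Ag$ satisfies $\Phi_tf=g$. So (5) holds for every $t>0$, with $\rho_t(u_t)=-\Pi I_t(f)$. We choose a jointly measurable version. The bound $\|\rho_t(u_t)\|_2\le Ct^{-1/2}$ is integrable on $(0,T]$.

Let $P_r$ be the transition semigroup, which preserves cylinder functions. For $t'<t$, apply (22) to $1_{(0,t-t')}g$ and then use (5):
$$\mathbb E[F(u_t)\langle W_t-W_{t'},\phi\rangle]=\int_{t'}^t\mathbb E[\partial_gP_{t-r}F(u_r)]\,dr=-\int_{t'}^t\mathbb E[F(u_t)\rho_r(u_r)]\,dr.$$
By the weak form of (1), the increment of (6) from $T-t$ to $T-t'$ is
$$-\langle W_t-W_{t'},\phi\rangle-\int_{t'}^t\rho_r(u_r)\,dr.$$
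It is determined by $(u_r)_{r\le t}$ and has conditional mean zero given $u_t$. By the Markov property, its conditional mean given $(u_r)_{r\ge t}$ is zero too. Hence (6) is a martingale.

**(ii) implies (i)** Fix $\eta\in C_c^\infty(\Sigma)$ and $\vartheta<\vartheta_*$. Use $F(x)=\sin(h^{1/2}\langle x,\psi_h\rangle)$ in (5). By (16), $h^{1/2}\langle u_t,\psi_h\rangle\to0$ in probability. The right side of (5) tends to $0$ by dominated convergence. By Proposition 3.2, the left side tends to $\gamma_\eta(g)$. So $\gamma_\eta(g)=0$ for all $\eta$.

**(iii) implies (i)** The adapted process $Y_\tau=\langle W_T-W_{T-\tau},\phi\rangle$ differs from $-\langle\widehat u_\tau,\phi\rangle$ by an adapted process of finite variation. So it is a semimartingale on some interval $[T-b,T-a]$ with $0<a<b\le T$.

Let $h=(b-a)/n$ and $t_j=a+jh$ for $1\le j\le n$. On $(T-t_j,T-t_j+h]$, use the predictable integrand
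$$H_j=h^{1/2}\langle u_{t_j},\psi_h\rangle.$$
By (7) and Appendix B.3, $H_j$ is a centered Gaussian variable of variance $O(h)$ plus a term bounded by $Ch^{1/2}\|u_0\|$. A union bound gives $\max_j|H_j|\to0$ in probability. By continuity of the semimartingale integral,
$$\sum_jH_j\langle W_{t_j}-W_{t_j-h},\phi\rangle\to0\quad\text{in probability}.$$

Write $Z_h^j$ for $Z_h$ at time $t_j$. By (16) and Cauchy-Schwarz, the same sum differs by $o(1)$ in $L^1$ from
$$h\sum_jZ_h^j(k_\eta)Z_h^j(g).$$
These summands are independent, with mean $\gamma_\eta(g)$ and bounded variance. The sum therefore tends to $(b-a)\gamma_\eta(g)$, which must vanish.

**The Subspace Is Proper** We have $\gamma_\eta(\Lambda\phi)=\langle k_\eta,\phi\rangle$. Since $\mathcal K$ is dense in $H^s$, $k_\eta\ne0$ whenever $\eta\ne0$. So (i) defines a proper closed subspace, which cannot contain the dense set $\operatorname{Dom}A$. $\square$

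### C.4 Proof of Corollary 2.4

**The Covariance Vanishes** Elements of $\mathcal K$ extend to real-analytic functions in $L^2(\mathbb R^2)$. Suppose that $0\ne g\in V$. Then $g$ is not constant.

If $\nabla g\ne0$ at some point of the given arc, then near that point the arc is an orbit of the analytic vector field $\nabla g$, and is therefore analytic.

Otherwise a nonzero analytic function, namely a component of $\nabla g$, vanishes on the arc. Some derivative $f$ of this function, possibly of order zero, vanishes on the arc while $\nabla f$ does not vanish identically there. The implicit function theorem again gives an analytic subarc.

Both cases are excluded, so $V=\{0\}$. The density hypothesis holds trivially, and Theorem 2.1 gives $\operatorname{Tr}C_h\to0$.

**The Backward Step Is Random** Let $\phi$ be a unit vector in the spectral subspace $\{A\le\mu\}$, with $\mu\ge1$. The function $\phi\,e^{|x|^2/\ell^2}$ extends to a square containing $\mathcal O$, with $H^1$ norm at most $C\sqrt\mu$. Its Legendre projection $P$ of degree $n$ has $L^2$ error at most $C\sqrt\mu/n$. For a suitable $n\asymp\sqrt\mu$, the function $g=Pe^{-|x|^2/\ell^2}$ therefore satisfies $\|g-\phi\|\le1/2$.

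The monomial coefficients of $P$ are at most $C^n$. Expanding the factor $e^{2x\cdot y/\ell^2}$ of the kernel gives, for each multi-index $j$,
$$\|x^je^{-|x|^2/\ell^2}\|_{\mathcal K}^2\le j!\,(\ell^2/2)^{|j|}.$$
Hence $\|g\|_{\mathcal K}\le(Cn)^{Cn}\le Ce^{C\mu^{2/3}}$, and
$$\tfrac12\le\langle g,\phi\rangle\le Ce^{C\mu^{2/3}}\|\Lambda^{1/2}\phi\|.$$

By (F4), $e^{-hA}\mathcal H$ lies in $\operatorname{Ran}\Phi_h$, the Cameron-Martin space of the transition noise. By the Cameron-Martin theorem, all transition laws over time $h$ have positive densities with respect to one Gaussian measure. Bayes' formula then shows that the conditional law of $u_{t-h}$ given $u_t$ is equivalent to $\mu_{t-h}$. $\square$
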